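# Optimal Stage Complexity of Guided Learning for Nonconvex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper sharpens the convergence theorem of Johnson and Zhang (2020) for guided learning, a framework that includes iterative self-distillation. Their rate is governed by the smoothness constant of the stage objective and does not improve with the work done in a stage. We replace that constant by a curvature constant which, for self-distillation, does not involve the norm of the model's Jacobian and can be arbitrarily smaller. The resulting number of stages is optimal among all descent solvers. We also determine the worst-case rate for every stage length up to a constant factor, and we extend the upper bound to mini-batch training.

## 1 Introduction

This paper studies how many stages guided learning needs to train a nonconvex model. Let $f(\theta;x)$ be a model with parameter $\theta$, let $L_y$ be a convex loss, and let $R$ be a regularizer. The GULF method of Johnson and Zhang (2020) proceeds in stages. Stage $t$ freezes the current model, builds a guide from it by a functional gradient step of size $\alpha$, and reduces an objective $Q_t$ that measures the distance to the guide. In self-distillation, a stage is one generation of teacher and student.

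Their main theorem concerns the loss $\ell_\alpha=\langle L_y(f_\theta)\rangle+R/\alpha$. If $Q_t$ is $1/\eta$-smooth, it guarantees a parameter with $\|\nabla\ell_\alpha\|\le\varepsilon$ within $O(\Delta/(\alpha\eta\varepsilon^2))$ stages, where $\Delta=\ell_\alpha(\theta_0)-\inf\ell_\alpha$. This is the guarantee for a single gradient step per stage, although a stage in practice is a whole training run. Lavington et al. (2023) analyze related surrogates and obtain an $O(1/T)$ rate after $T$ stages for any number of inner steps. We know of no result for nonconvex models that reduces the stage count of GULF as the stages grow longer.

We obtain such a result in terms of one additional constant $\rho$. For self-distillation with weight decay, $\rho$ bounds the second derivative of the model weighted by the loss gradient. It excludes the Gauss–Newton part of the Hessian, which $1/\eta$ must cover. It is zero for linear models and of order $\text{width}^{-1/2}$ for the two-layer networks of Section 2.1. Our findings are as follows.

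- With $k$ gradient steps per stage, $\eta$ can be replaced by $k\eta/(1+6\rho k\eta)^2$, at the cost of a geometrically decaying term. The algorithm is unchanged. The best $k$ gives the leading stage count $O(\rho\Delta/(\alpha\varepsilon^2))$, which is free of $\eta$.
- No solver that decreases $Q_t$ can improve this count by more than a constant factor.
- Together with the original bound, our bound is tight for every $k$. In particular, minimizing each $Q_t$ exactly can forfeit the whole gain.
- Momentum within stages also reduces the bound on total gradient evaluations, by a factor of order $1/\sqrt{\rho\eta}$. Mini-batch SGD attains the same stage count.

**Notation.** We write $\langle\cdot\rangle$ for the mean over the training set and $f_\theta$ for $f(\theta;x)$. The Bregman divergence is $D_h(u,v)=h(u)-h(v)-\nabla h(v)^\top(u-v)$. A function is $c$-smooth if its gradient is $c$-Lipschitz in the Euclidean norm. We put $g_t=\nabla\ell_\alpha(\theta_t)$. All functions are differentiable, and $\Delta<\infty$.

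## 2 Guided Learning with Stages of Controlled Length

We first derive a recursion for $\|g_t\|$, then describe stage solvers that exploit it, and finally state the rates. All proofs are in the appendix.

### 2.1 Framework

For a one-step guide and a convex function $h$, which may depend on the data point, the stage objective of GULF is, up to a constant,
$$
Q_t(\theta)=\big\langle D_h(f_\theta,f_{\theta_t})+\alpha\nabla L_y(f_{\theta_t})^\top f_\theta\big\rangle+R(\theta).
$$
GULF1 takes $h(u)=\frac12\|u\|^2$. GULF2 takes $h=L_y$, and with the cross-entropy loss it is self-distillation. An $m$-step guide in GULF2 amounts to replacing $\alpha$ by $1-(1-\alpha)^m$ (Johnson and Zhang, 2020, Proposition 2.1), so our results cover that case too.

The original theorem assumes $D_h\ge\beta D_{L_y}$ and $0<\alpha\le\beta$. Dividing $h$, $\alpha$ and $R$ by $\beta$ only rescales $Q_t$, and it preserves $\ell_\alpha$ and the product $\alpha\eta$. We therefore assume throughout that
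$$
D_h\ge D_{L_y}\ge0,\qquad 0<\alpha\le1 .
$$
Expanding the definitions gives
$$
Q_t(\theta)-Q_t(\theta_t)=\alpha\big(\ell_\alpha(\theta)-\ell_\alpha(\theta_t)\big)+G_t(\theta),\tag{1}
$$
where $G_t(\theta)=\langle D_h(f_\theta,f_{\theta_t})-\alpha D_{L_y}(f_\theta,f_{\theta_t})\rangle\ge0$. In particular, $\nabla Q_t(\theta_t)=\alpha g_t$.

Suppose that $Q_t$ is $1/\eta$-smooth and that the stage decreases it at least as much as one gradient step of size $\eta$. Johnson and Zhang prove
$$
\ell_\alpha(\theta_{t+1})\le\ell_\alpha(\theta_t)-\frac{\alpha\eta}{2}\|g_t\|^2.\tag{2}
$$
Hence the mean of $\|g_t\|^2$ over any $T$ stages is at most $2\Delta/(\alpha\eta T)$.

**Curvature.** Our improvement uses the following constant.

**Assumption 2.1.** *Write $R(\theta)=\frac\lambda2\|\theta\|^2+R_0(\theta)$ with $\lambda\ge0$. For every $\theta'$, the functions*
$$
W_{\theta'}(\theta)=\big\langle\nabla L_y(f_{\theta'})^\top f_\theta\big\rangle+\frac{R_0(\theta)}{\alpha},\qquad
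Z_{\theta'}(\theta)=\big\langle D_h(f_\theta,f_{\theta'})-D_{L_y}(f_\theta,f_{\theta'})\big\rangle
$$
*are $\rho$-smooth in $\theta$.*

For GULF2, $Z_{\theta'}=0$. If also $R_0=0$, we may take $\rho$ to be the Lipschitz constant of the loss times that of the model's Jacobian. The norm of the Jacobian, the curvature of the loss and the weight decay do not enter.

For example, consider GULF2 with the logistic loss, weight decay, and
$$
f_\theta=M^{-1/2}\sum_{j=1}^M a_j\tanh(w_j^\top x),
$$
where the signs $a_j=\pm1$ are fixed and $\|x\|\le1$. The Hessian of $f_\theta$ is block diagonal with norm at most $M^{-1/2}$, so $\rho=M^{-1/2}$ is valid on the whole parameter space. This scaling is familiar from Liu et al. (2020). The Hessian of $Q_t$ at $\theta=0$ shows that $1/\eta\ge\frac14\lambda_{\max}(\langle xx^\top\rangle)$ for every width $M$.

**Contraction of the gradient.** Let
$$
\delta_t=\theta_{t+1}-\theta_t,\qquad r_t=\nabla Q_t(\theta_{t+1}),\qquad V_t(\theta)=W_{\theta_t}(\theta)+\frac{\lambda}{2\alpha}\|\theta\|^2 .
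$$

**Proposition 2.1.** *We have*
$$
Q_t=\ell_\alpha-(1-\alpha)V_t+Z_{\theta_t}+\text{const}.\tag{3}
$$
*Under Assumption 2.1, if $Q_t(\theta_{t+1})\le Q_t(\theta_t)$, then*
$$
\|g_{t+1}\|\le(1-\alpha)\|g_t\|+3\rho\|\delta_t\|+\|r_t\|.\tag{4}
$$

Equation (1) compares $Q_t$ with $\alpha\ell_\alpha$, which has the same slope at $\theta_t$. Equation (3) compares it with $\ell_\alpha$, which has the same curvature up to $O(\rho)$ and the weight decay. A stage therefore acts like a damped Newton step and shrinks the gradient by the factor $1-\alpha$. It must be long enough to make $r_t$ small and short enough to keep $\rho\delta_t$ small.

### 2.2 Algorithms

We call stage $t$ *$\tau$-efficient*, for $\tau>0$, if
$$
\big(3\rho\|\delta_t\|+\|r_t\|\big)^2\le\frac2\tau\big(Q_t(\theta_t)-Q_t(\theta_{t+1})\big).\tag{5}
$$
This is a relative of the sufficient-decrease and relative-error conditions of Attouch et al. (2013). We consider two solvers, both started at $\theta_t$.

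**Gradient stages.** Take $k$ gradient steps of size $\eta$ on $Q_t$ and return the last iterate. This is GULF with full batches.

**Momentum stages.** For $\rho>0$, take $\lceil2\sqrt{2+1/(3\rho\eta)}\,\rceil$ steps of the method OGM-G of Kim and Fessler (2021) on $Q_t(\theta)+3\rho\|\theta-\theta_t\|^2$.

**Proposition 2.2.** *Let Assumption 2.1 hold and let $Q_t$ be $1/\eta$-smooth. A gradient stage is $\eta_k$-efficient, where*
$$
\eta_k=\frac{k\eta}{(1+6\rho k\eta)^2}.
$$
*A momentum stage is $\frac{2}{33\rho}$-efficient.*

### 2.3 Convergence Analysis

Our main theorem has the form of (2), with $\tau$ in place of $\eta$. It does not itself require $Q_t$ to be smooth.

**Theorem 2.1.** *Let Assumption 2.1 hold and let every stage be $\tau$-efficient. Then $\ell_\alpha(\theta_t)$ is nonincreasing, and $\Phi=\ell_\alpha+\frac\tau2\|\nabla\ell_\alpha\|^2$ satisfies*
$$
\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac{\alpha\tau}{2}\|g_t\|^2 .
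$$
*Moreover, for every $T\ge1$,*
$$
\frac1T\sum_{t=T}^{2T-1}\|g_t\|^2\le\frac{2\Delta}{\alpha\tau T}+\frac{(1-\alpha)^T\|g_0\|^2}{\alpha T}.\tag{6}
$$

For gradient stages $\tau=\eta_k$, so the gain over (2) is linear in $k$ until $k$ reaches order $1/(\rho\eta)$. If $0<6\rho\eta\le1$, the choice $k=\lceil1/(6\rho\eta)\rceil$ gives $\eta_k\ge1/(27\rho)$. With this choice, or with momentum stages, some $\|g_t\|$ is at most $\varepsilon$ within
$$
O\!\left(\frac{\rho\Delta}{\alpha\varepsilon^2}+\frac1\alpha\log\Big(2+\frac{\|g_0\|}{\varepsilon}\Big)\right)\tag{7}
$$
stages. In the two-layer example, the leading term is smaller than the original bound by a factor of order $\sqrt M$ or more.

**Mini-batch stages.** Now let $\theta^0=\theta_t$ and $\theta^{j+1}=\theta^j-\gamma(\nabla Q_t(\theta^j)+\xi_j)$. Assume that, conditionally on the past,
$$
\mathbb E\,\xi_j=0,\qquad \mathbb E\|\xi_j\|^2\le\alpha^2\sigma^2+B\,G_t(\theta^j).\tag{8}
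$$
Appendix A.4 verifies (8) for GULF2 with a smooth loss and bounded Jacobians, where $\sigma^2/2$ bounds the gradient variance of ordinary training.

We set $\theta_{t+1}=\theta^N$, where $N$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $k$. In other words, before each step the stage ends with probability $1/(k+1)$.

**Theorem 2.2.** *Let Assumption 2.1 hold with $\lambda=0$, so that any weight decay is counted in $R_0$. Let each $Q_t$ be $1/\eta$-smooth and let (8) hold. Put $s=k\gamma$, and assume*
$$
k\ge1,\qquad 0<\gamma\le\eta,\qquad 12\rho s\le1,\qquad 2\gamma B\le\min\{1,\eta/s\}.
$$
*Then*
$$
\frac1T\sum_{t=T}^{2T-1}\mathbb E\|g_t\|^2\le\frac{12\Delta}{\alpha sT}+\frac{(1-\alpha)^T\|g_0\|^2}{\alpha T}+\gamma\sigma^2\Big(\frac8s+\frac{4\alpha}{\eta}\Big).
$$

For $\rho,\sigma>0$ and small $\varepsilon$, take $s=1/(12\rho)$ and $\gamma$ of order $\varepsilon^2/(\sigma^2(\rho+\alpha/\eta))$. The stage count is again (7), and the expected number of SGD steps is $O(\sigma^2(1/\eta+\rho/\alpha)\Delta/\varepsilon^4)$. When $\rho\eta\le\alpha$, this is the order of the standard bound for SGD run directly on $\ell_\alpha$ (Ghadimi and Lan, 2013), with no extra factor $1/\alpha$.

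## 3 Worst-case study

We now examine whether a different solver or a different stage length could do better. Call $(\theta_t)$ a *descent sequence* if $Q_t(\theta_{t+1})\le Q_t(\theta_t)$ for all $t$. This includes every sequence covered by (2) or by Theorem 2.1, with no limit on the computation in a stage.

**Theorem 3.1.** *Let $0<\alpha\le\frac12$, let $\rho,\eta>0$ satisfy $2\rho\eta\le1$, and let $T\ge1/\alpha$ be an integer. In each problem below, every $Q_t$ is $1/\eta$-smooth.*

*(a) For every $\Delta>0$ there is a GULF2 problem with squared loss, $R=0$ and initial gap $\Delta$, satisfying Assumption 2.1, on which every descent sequence has*
$$
\min_{t\le T}\|g_t\|^2\ge\frac{\rho\Delta}{9\alpha T}.
$$

*(b) Let $k\in\{1,2,\dots,\infty\}$ and $s=k\eta$, where $k=\infty$ means exact minimization of $Q_t$. Suppose $\alpha T\ge2+1/(\rho s)$. For every $\Delta>0$ there is a two-dimensional GULF2 problem with initial gap $\Delta$, satisfying Assumption 2.1, on which gradient stages of length $k$ give*
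$$
\min_{t\le T}\|g_t\|^2\ge\frac{\Delta}{96\,\alpha T}\min\Big\{\frac1\eta,\ \frac1s+\rho^2s\Big\}.
$$

*(c) There is a GULF1 problem with a linear model, the logistic loss and $R=0$ on which every descent sequence has*
$$
\min_{t\le T}\|g_t\|^2\ge\frac{\Delta}{12\,\alpha\eta T}.
$$

**Number of stages.** Part (a) matches the leading term of (7). The logarithmic term is also needed when $\alpha\le\frac14$. To see this, take GULF2 with $f_\theta=\theta$, $L(u)=u^2/2$ and $R=0$. Descent means $\alpha\theta_t\delta_t+\delta_t^2/2\le0$, which forces $|g_{t+1}|\ge(1-2\alpha)|g_t|$.

**Effects of changing $k$.** We have $1/s+\rho^2s\le1/\eta_k\le37(1/s+\rho^2s)$. Thus (2), (6) and part (b) show that, for large $T$, the worst-case value of $\min_t\|g_t\|^2$ under gradient stages is
$$
\Theta\!\left(\frac{\Delta}{\alpha T}\min\Big\{\frac1\eta,\ \frac1{k\eta}+\rho^2k\eta\Big\}\right).
$$
The rate improves until $k$ is of order $1/(\rho\eta)$ and then deteriorates. From order $1/(\rho\eta)^2$ onward it is no better than with one step per stage, however small $\rho>0$ is.

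## 4 Discussion

**GULF1 and GULF2.** Johnson and Zhang observed similar test performance for the two variants and raised the question of what second-order information contributes. For optimization, our results separate them. On the problem of Theorem 3.1(c), no descent solver improves the order of the original bound for GULF1. On the same problem GULF2 has $\rho=0$, so its leading term improves by the full factor $k$.

**Computational cost.** The table lists leading orders for small $\varepsilon$ and $0<6\rho\eta\le1$.

| Analysis | Stages | Gradient evaluations |
|---|---|---|
| Bound (2), one step per stage | $\Delta/(\alpha\eta\varepsilon^2)$ | $\Delta/(\alpha\eta\varepsilon^2)$ |
| Gradient stages | $\rho\Delta/(\alpha\varepsilon^2)$ | $\Delta/(\alpha\eta\varepsilon^2)$ |
| Momentum stages | $\rho\Delta/(\alpha\varepsilon^2)$ | $\sqrt{\rho/\eta}\,\Delta/(\alpha\varepsilon^2)$ |
| Mini-batch stages | $\rho\Delta/(\alpha\varepsilon^2)$ | $\sigma^2(1/\eta+\rho/\alpha)\Delta/\varepsilon^4$ (stochastic) |

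**Relation to other methods.** The rates of Mairal (2013) and Woodworth et al. (2023) depend on the smoothness of the difference between surrogate and objective. Here that difference is $G_t/\alpha$. For GULF2, its Hessian at $\theta_t$ is $(1-\alpha)/\alpha$ times the Gauss–Newton matrix, so those analyses retain the dependence that we remove. The sharp analyses of the difference-of-convex algorithm by Abbaszadehpeivasti et al. (2021) and Rotaru et al. (2024) use separate curvature bounds on the two components, and do not exploit the cancellation in (3).

The closest rates are those for prox-linear methods (Drusvyatskiy and Paquette, 2019; Marumo et al., 2022), whose outer iteration counts also avoid the norm of the Jacobian. Those methods linearize the model and have no term pulling it toward a frozen teacher. Our bounds concern guided learning, where that term is present, and we do not claim that it minimizes $\ell_\alpha$ faster than they do. Theorem 3.1(a) shows that the factor $1/\alpha$ is an unavoidable cost of the pull.

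Several ingredients are known. Contraction of the gradient along a Newton path is classical (Smale, 1976). Linear rates for convex problems under two-sided Bregman bounds are due to Lu et al. (2018). Adding a quadratic and then accelerating follows Carmon et al. (2018), and geometric stage lengths come from Lei and Jordan (2017).

**Distillation.** Safaryan et al. (2023) and Xie et al. (2026) show that a fixed teacher can reduce gradient noise, and (8) expresses a related effect. Our results address how often the teacher should be replaced.

**Limitations.** Assumption 2.1 is additional to the hypotheses of (2), and the gain is large only when $\rho\eta$ is small. As in the original theorem, nonsmooth activations and multi-step guides for general $h$ are not covered. Our lower bounds concern stage counts, and none of our results addresses generalization.

## 5 Conclusion

With stages of suitable length, guided learning converges at a rate governed by the curvature constant $\rho$ instead of the smoothness constant $1/\eta$. The resulting stage count is optimal among descent solvers, and mini-batch SGD attains the same count. In the worst case, both very short and very long stages lose this advantage.

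## A Proofs

We abbreviate $\ell=\ell_\alpha$ and $\mu=\lambda/\alpha$. Within a stage we drop the index of $\delta_t$ and $r_t$.

### A.1 Proof of Proposition 2.1

By definition,
$$
Q_t=Z_{\theta_t}+\langle D_{L_y}(f_\theta,f_{\theta_t})\rangle+\alpha V_t,
$$
and
$$
\langle D_{L_y}(f_\theta,f_{\theta_t})\rangle=\ell(\theta)-\ell(\theta_t)-V_t(\theta)+V_t(\theta_t).\tag{9}
$$
Together these give (3).

The left side of (9) is nonnegative, $\nabla V_t(\theta_t)=g_t$, and $W_{\theta_t}$ is $\rho$-smooth. The same facts hold with any $\theta'$ in place of $\theta_t$. Therefore
$$
\ell(\theta)\ge\ell(\theta')+\nabla\ell(\theta')^\top(\theta-\theta')+\frac{\mu-\rho}{2}\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'.\tag{10}
$$

Suppose $Q_t(\theta_{t+1})\le Q_t(\theta_t)$. By (1), $\ell(\theta_{t+1})\le\ell(\theta_t)$, so (10) gives $2g_t^\top\delta+\mu\|\delta\|^2\le\rho\|\delta\|^2$. Multiplying by $\mu$ yields
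$$
\|g_t+\mu\delta\|^2-\|g_t\|^2\le\rho\|\delta\|\,\|\mu\delta\|\le\rho\|\delta\|\big(\|g_t+\mu\delta\|+\|g_t\|\big).
$$
Hence $\|g_t+\mu\delta\|\le\|g_t\|+\rho\|\delta\|$. Since $W_{\theta_t}$ is $\rho$-smooth,
$$
\|\nabla V_t(\theta_{t+1})\|\le\|g_t+\mu\delta\|+\rho\|\delta\|\le\|g_t\|+2\rho\|\delta\|.
$$
Also $\nabla Z_{\theta_t}(\theta_t)=0$, so $\|\nabla Z_{\theta_t}(\theta_{t+1})\|\le\rho\|\delta\|$. Differentiating (3) gives
$$
g_{t+1}=(1-\alpha)\nabla V_t(\theta_{t+1})-\nabla Z_{\theta_t}(\theta_{t+1})+r,\tag{11}
$$
and (4) follows from the triangle inequality. ∎

### A.2 Proof of Proposition 2.2

Combine (3), (10) and Assumption 2.1. Since $(\mu-\rho)-(1-\alpha)(\mu+\rho)-\rho\ge-3\rho$, we obtain
$$
Q_t(\theta)\ge Q_t(\theta')+\nabla Q_t(\theta')^\top(\theta-\theta')-\frac{3\rho}{2}\|\theta-\theta'\|^2.\tag{12}
$$
For $0<\gamma\le\eta$, the function $\frac12\|\theta\|^2-\gamma Q_t(\theta)$ is convex. By (12), it exceeds its linearization at $\theta'$ by at most $\frac{1+3\rho\gamma}{2}\|\theta-\theta'\|^2$. A convex function with this property is $(1+3\rho\gamma)$-smooth (Nesterov, 2004, Theorem 2.1.5). Thus
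$$
\theta\mapsto\theta-\gamma\nabla Q_t(\theta)\quad\text{is }(1+3\rho\gamma)\text{-Lipschitz}.\tag{13}
$$

**Gradient stages.** Let $\theta^0,\dots,\theta^k$ be the inner iterates. Put $v_j=\|\nabla Q_t(\theta^j)\|$ and $\bar v=\frac1k\sum_{j<k}v_j$. Applying (13) with $\gamma=\eta$ to $\theta^j$ and $\theta^{j+1}$ gives $v_{j+1}-v_j\le3\rho\eta v_j$. Hence $v_k-v_j\le3\rho k\eta\,\bar v$ for every $j<k$. Averaging over $j$ gives
$$
\|r\|=v_k\le(1+3\rho k\eta)\bar v.
$$
Since $\|\delta\|\le k\eta\bar v$, we have $3\rho\|\delta\|+\|r\|\le(1+6\rho k\eta)\bar v$. On the other hand, smoothness gives
$$
Q_t(\theta_t)-Q_t(\theta_{t+1})\ge\frac\eta2\sum_{j<k}v_j^2\ge\frac{k\eta}{2}\bar v^2.
$$
These two estimates prove (5) with $\tau=\eta_k$.

**Momentum stages.** We use the following result of Kim and Fessler (2021). If $F$ is convex, $\Lambda$-smooth and attains its minimum, then $n$ steps of OGM-G from $\theta^0$ return a point $\theta^n$ with
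$$
\|\nabla F(\theta^n)\|^2\le\frac{4\Lambda\,(F(\theta^0)-\min F)}{(n+1)^2}.
$$
Take $F=Q_t+3\rho\|\cdot-\theta_t\|^2$ and $\Lambda=1/\eta+6\rho$. By (12), $F$ is $3\rho$-strongly convex. Let $\Gamma=F(\theta_t)-\min F$. The chosen number of steps ensures $\|\nabla F(\theta_{t+1})\|^2\le3\rho\Gamma$. Strong convexity then gives
$$
F(\theta_{t+1})-\min F\le\frac{\|\nabla F(\theta_{t+1})\|^2}{6\rho}\le\frac\Gamma2,
$$
so $Q_t(\theta_t)-Q_t(\theta_{t+1})\ge3\rho\|\delta\|^2+\Gamma/2$.

Since $r=\nabla F(\theta_{t+1})-6\rho\delta$, the Cauchy–Schwarz inequality gives
$$
(3\rho\|\delta\|+\|r\|)^2\le\big(9\rho\|\delta\|+\sqrt{3\rho\Gamma}\big)^2\le(27\rho+6\rho)\big(3\rho\|\delta\|^2+\Gamma/2\big).
$$
This proves (5) with $2/\tau=33\rho$. ∎

### A.3 Proof of Theorem 2.1

Let $b_t=3\rho\|\delta_t\|+\|r_t\|$. By (5) and (1),
$$
b_t^2\le\frac{2\alpha}{\tau}\big(\ell(\theta_t)-\ell(\theta_{t+1})\big).
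$$
In particular, $\ell(\theta_t)$ is nonincreasing. Condition (5) also implies $Q_t(\theta_{t+1})\le Q_t(\theta_t)$, so (4) applies. Convexity of the square gives
$$
\|g_{t+1}\|^2\le(1-\alpha)\|g_t\|^2+\frac{b_t^2}{\alpha}\le(1-\alpha)\|g_t\|^2+\frac2\tau\big(\ell(\theta_t)-\ell(\theta_{t+1})\big).
$$
Multiplying by $\tau/2$ and rearranging proves the inequality for $\Phi$.

Next, suppose nonnegative numbers $u_t,c_t$ satisfy $u_{t+1}\le(1-\alpha)u_t+c_t$. Then $u_t\le(1-\alpha)^tu_0+\sum_{i<t}(1-\alpha)^{t-1-i}c_i$. Summing the geometric series gives
$$
\sum_{t=T}^{2T-1}u_t\le\frac1\alpha\Big((1-\alpha)^Tu_0+\sum_{i<2T}c_i\Big).\tag{14}
$$
Take $u_t=\|g_t\|^2$ and $c_t=\frac2\tau(\ell(\theta_t)-\ell(\theta_{t+1}))$. The $c_t$ sum to at most $2\Delta/\tau$, which proves (6). ∎

### A.4 Proof of Theorem 2.2

We condition on the history up to $\theta_t$. For the analysis, the inner recursion is continued beyond $N$.

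**Integrability.** By (1), (10) and the smoothness of $Q_t$, we have $G_t(\theta)\le\frac12(1/\eta+\rho)\|\theta-\theta_t\|^2$. Put $E_j=\mathbb E\|\theta^j-\theta_t\|^2$. From (13) and (8),
$$
E_{j+1}\le\Big((1+3\rho\gamma)\sqrt{E_j}+\gamma\alpha\|g_t\|\Big)^2+\gamma^2\alpha^2\sigma^2+\frac{\gamma^2B}{2}\Big(\frac1\eta+\rho\Big)E_j .
$$
The coefficient of $E_j$ is at most $1+\frac{9}{16k}+\frac1{4k}+\frac1{48k}=1+\frac5{6k}$. Young's inequality for the cross term gives $E_j\le C(1+\|g_t\|^2)c^j$, with constants $C$ and $c<1+1/k$ independent of $t$.

We have $\Pr(N=j)=\frac1{k+1}(\frac k{k+1})^j$, so $\mathbb E\|\delta\|^2\le C'(1+\|g_t\|^2)$. By (3), $\ell$ is smooth. All expectations below are therefore finite, and by induction on $t$ so are their unconditional versions.

**Geometric stopping.** For a function $A$ of at most quadratic growth, shifting the summation index gives
$$
\mathbb E\big[A(\theta^{N+1})-A(\theta^N)\big]=\frac1k\big(\mathbb EA(\theta^N)-A(\theta^0)\big).\tag{15}
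$$
Define
$$
q=\mathbb E[Q_t(\theta_t)-Q_t(\theta_{t+1})],\qquad d=\mathbb E[\ell(\theta_t)-\ell(\theta_{t+1})],\qquad \bar G=\mathbb EG_t(\theta_{t+1}),
$$
and $v=\alpha^2\sigma^2+B\bar G$. By (1), $q+\bar G=\alpha d$. We apply (15) three times.

With $A(\theta)=\theta$, we get
$$
\mathbb Er=-\mathbb E\delta/s.\tag{16}
$$

With $A=Q_t$, smoothness and $\gamma\le\eta$ give $-q/k\le-\frac\gamma2\mathbb E\|r\|^2+\frac{\gamma^2v}{2\eta}$. Since $\gamma B/\eta\le2/s$,
$$
\mathbb E\|r\|^2\le\frac{2q}{s}+\frac{\gamma v}{\eta}\le\frac{2\alpha d}{s}+\frac{\gamma\alpha^2\sigma^2}{\eta}.\tag{17}
$$

With $A(\theta)=\|\theta-\theta_t\|^2$, we get
$$
\frac1s\mathbb E\|\delta\|^2\le-2\,\mathbb E[r^\top\delta]+\gamma\,\mathbb E\|r\|^2+\gamma v.
$$
By (12), $-2\,\mathbb E[r^\top\delta]\le2q+3\rho\,\mathbb E\|\delta\|^2$. Using $3\rho\le1/(4s)$, $\gamma B\le2$ and (17), we obtain
$$
\frac3{4s}\mathbb E\|\delta\|^2\le2\alpha\Big(1+\frac1k\Big)d+2\gamma\alpha^2\sigma^2.\tag{18}
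$$

**The recursion.** Since $\mu=0$, equation (11) reads $g_{t+1}=(1-\alpha)g_t+e+r$ with $\|e\|\le2\rho\|\delta\|$. By (16) and convexity of the squared norm,
$$
\|\mathbb Eg_{t+1}\|^2\le(1-\alpha)\|g_t\|^2+\frac{(2\rho+1/s)^2}{\alpha}\mathbb E\|\delta\|^2 .
$$
The variance of $g_{t+1}$ is at most $\mathbb E\|e+r\|^2\le8\rho^2\mathbb E\|\delta\|^2+2\,\mathbb E\|r\|^2$. Adding the two bounds and using $12\rho s\le1$ gives
$$
\mathbb E\|g_{t+1}\|^2\le(1-\alpha)\|g_t\|^2+\frac{3}{2\alpha s^2}\mathbb E\|\delta\|^2+2\,\mathbb E\|r\|^2 .
$$
By (17) and (18), the last two terms total at most $Kd+\nu$, where
$$
K=\frac{4(1+1/k)+4\alpha}{s}\le\frac{12}{s},\qquad \nu=\alpha\gamma\sigma^2\Big(\frac4s+\frac{2\alpha}{\eta}\Big).
$$
In particular, $Kd+\nu\ge0$. Now take full expectations and apply (14) with $u_t=\mathbb E\|g_t\|^2$ and $c_t=K\,\mathbb E[\ell(\theta_t)-\ell(\theta_{t+1})]+\nu$. Since $\sum_{t<2T}c_t\le12\Delta/s+2T\nu$, the theorem follows. ∎

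**Verification of (8) for GULF2.** Suppose $L_y$ is $c_L$-smooth and each per-example Jacobian $J$ has norm at most $c_J$. Suppose also that, for a uniformly sampled example, $J^\top\nabla L_y(f_\theta)$ has variance at most $\sigma^2/2$. The sampled gradient of $Q_t-R$ is
$$
\alpha J^\top\nabla L_y(f_\theta)+(1-\alpha)J^\top\big(\nabla L_y(f_\theta)-\nabla L_y(f_{\theta_t})\big).
$$
Convexity and smoothness give $\|\nabla L_y(u)-\nabla L_y(u')\|^2\le2c_LD_{L_y}(u,u')$. Since $G_t=(1-\alpha)\langle D_{L_y}(f_\theta,f_{\theta_t})\rangle$, the second term has second moment at most $2c_Lc_J^2G_t(\theta)$. Hence (8) holds with $B=4c_Lc_J^2$. Averaging over an independently sampled mini-batch can only reduce the variance.

### A.5 Proof of Theorem 3.1

Each problem has a single training example.

**Part (a).** Let $\theta\in\mathbb R$ and $\theta_0=0$. For $b>0$, put
$$
a=\frac\rho2,\qquad D=\frac{2\alpha bT}{(1-\alpha)a}.
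$$
Define $U$ by $U(0)=0$ and
$$
U'(\theta)=-\max\{0,\ b+aD-a|\theta-D|\}.
$$
Then $U$ and $U'$ are bounded, and $U$ is $a$-smooth. Take $h(u)=L(u)=\frac12\|u\|^2$, $R=0$, and
$$
f_\theta=\big(\sqrt a\,\theta,\ \phi(\theta)\big),\qquad \phi=\sqrt{C+2U},
$$
where $C$ is a large constant. Then $\ell=\frac a2\theta^2+U+\frac C2$.

We first check the hypotheses. Almost everywhere,
$$
W_{\theta'}''(\theta)=\frac{\phi(\theta')}{\phi(\theta)}\Big(U''(\theta)-\frac{U'(\theta)^2}{\phi(\theta)^2}\Big).
$$
For large $C$ this is at most $2a=\rho$ in absolute value, uniformly in $\theta$ and $\theta'$. So Assumption 2.1 holds. Since $\ell$ is $\rho$-smooth, (3) shows that $Q_t$ is $2\rho$-smooth, and hence $1/\eta$-smooth.

The derivative $\ell'$ equals $-b$ on $[-b/a,D]$, equals $-b+2a(\theta-D)$ on $[D,2D+b/a]$, and equals $a\theta$ elsewhere. Thus $\ell$ is convex, and
$$
\ell(0)-\min\ell=bD+\frac{b^2}{4a}=\frac{b^2}{a}\Big(\frac{2\alpha T}{1-\alpha}+\frac14\Big)\le\frac{9\alpha Tb^2}{\rho}.
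$$
Choose $b$ so that this gap equals $\Delta$, and then choose $C$.

If $\theta_t\in[0,D]$, then (1) and the convexity of $\ell$ give
$$
Q_t(\theta_t+\delta)-Q_t(\theta_t)\ge-\alpha b\delta+\tfrac12(1-\alpha)a\delta^2.
$$
Descent therefore forces $0\le\delta\le D/T$. By induction, $\theta_t\in[0,tD/T]$ for all $t\le T$. Hence $g_t^2=b^2\ge\rho\Delta/(9\alpha T)$.

**Part (b).** We build a straight valley along which every stage makes the same move. Let $n,d$ be an orthonormal basis of $\mathbb R^2$, and put
$$
A=\frac1{2\eta},\qquad e=\sqrt{1-\rho^2\eta^2}\;n+\rho\eta\,d,\qquad H=\alpha A\,nn^\top+(1-\alpha)A\,ee^\top .
$$
Then $0\prec H\preceq AI$. Define $P=H\big(I-(I-\eta H)^k\big)^{-1}$. For $k=\infty$, this means $P=H$, and we read $1/s$ as $0$. For $z>0$, let $g=-zPd/\alpha$ and
$$
\ell(\theta)=g^\top\theta+\frac A2(n^\top\theta)^2+\frac\rho4\max\{0,\ d^\top\theta-Tz\}^2 .
$$
This is the objective of the GULF2 problem with $\theta_0=0$ and
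$$
f_\theta=\sqrt A\,e^\top\theta,\qquad h(u)=L(u)=\tfrac12u^2,\qquad R=R_0=\alpha\big(\ell-\tfrac12f_\theta^2\big).
$$
This regularizer is nonconvex. One may instead set $R=0$ and add $\ell-\frac12f_\theta^2$ as a second model output on which the loss is linear. Doing so leaves $\ell$, $Q_t$ and $W_{\theta'}$ unchanged.

*Hypotheses.* The operator norm of $nn^\top-ee^\top$ is $\rho\eta$. Hence $W_{\theta'}$ is smooth with constant $A\rho\eta+\rho/2=\rho$. By (1), $Q_t$ is strictly convex and smooth with constant $A+\alpha\rho/2\le1/\eta$. On the half-plane $d^\top\theta\le Tz$ it is quadratic with Hessian $H$.

*Trajectory.* Suppose $\theta_t=tzd$ with $t<T$. Then $\nabla Q_t(\theta_t)=\alpha g=-zPd$. Gradient descent on the quadratic gives, for $j\le k$,
$$
\theta^j-\theta_t=z\big(I-(I-\eta H)^j\big)\big(I-(I-\eta H)^k\big)^{-1}d .
$$
This vector has norm at most $z$. The iterates therefore stay in the half-plane and are the true iterates, and $\theta_{t+1}=\theta_t+zd$. For $k=\infty$, the point $\theta_t+zd$ is stationary for $Q_t$, so it is the unique minimizer. By induction, $\theta_t=tzd$ and $g_t=g$ for all $t\le T$.

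*Estimates on $P$.* For $0<x\le1/\eta$ and finite $k$,
$$
\max\Big\{\eta x,\ \frac{sx}{1+sx}\Big\}\le1-(1-\eta x)^k\le\min\{1,sx\}.
$$
Applying this to the eigenvalues of $H$ gives
$$
P\preceq I/\eta,\qquad P\preceq H+I/s,\qquad P^2\succeq\tfrac12\big(H^2+I/s^2\big).
$$
These inequalities also hold for $k=\infty$. Put $p=d^\top Pd$. Since $Hd=\frac12(1-\alpha)\rho\,e$ and $\alpha\le\frac12$,
$$
p\le\frac{\rho^2\eta}{2}+\frac1s,\qquad \frac{\rho^2+s^{-2}}{32}\le\|Pd\|^2\le\frac p\eta .
$$

*The gap.* We minimize $\ell$ separately along $n$ and $d$, using $g^\top d=-zp/\alpha$. This gives
$$
\ell(0)-\min\ell=\eta(g^\top n)^2+\frac{Tz^2p}{\alpha}+\frac{z^2p^2}{\alpha^2\rho}\le\frac{z^2p}{\alpha^2}\Big(1+\alpha T+\frac p\rho\Big)\le\frac{2Tz^2p}{\alpha}.
$$
The last step uses $p/\rho\le1+1/(\rho s)$ and the assumption on $T$. The gap is proportional to $z^2$, so we can choose $z$ to make it equal to $\Delta$. Then
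$$
\|g\|^2=\frac{z^2\|Pd\|^2}{\alpha^2}\ge\frac{\Delta}{64\,\alpha T}\cdot\frac{\rho^2+s^{-2}}{\rho^2\eta/2+1/s}.
$$
The reciprocal of the last fraction is at most
$$
\frac\eta2+\frac1{1/s+\rho^2s}\le\frac32\max\Big\{\eta,\ \frac1{1/s+\rho^2s}\Big\},
$$
which proves (b).

**Part (c).** Take $f_\theta=\theta/\sqrt\eta$, $L(u)=\log(1+e^{-u})$, $h(u)=u^2/2$ and $R=0$. Then $D_h\ge D_L$, and $Q_t$ is $1/\eta$-smooth. Start at $f_{\theta_0}=-2\alpha T$, so that $\Delta\le2\alpha T+\log2\le3\alpha T$.

Put $w=f_{\theta_{t+1}}-f_{\theta_t}$. Descent means $\frac12w^2+\alpha L'(f_{\theta_t})w\le0$. Since $-1<L'<0$, this forces $0\le w\le2\alpha$. Hence, for all $t\le T$, we have $f_{\theta_t}\le0$ and so $|L'(f_{\theta_t})|\ge\frac12$. It follows that
$$
g_t^2\ge\frac1{4\eta}\ge\frac{\Delta}{12\,\alpha\eta T}.\qquad\blacksquare
$$
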